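# Limits to Variance Reduction in Smoothing Splines for Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how smooth a regression function must be away from the point of estimation before within-cluster correlation can be used to reduce variance. We work in the clustered model of Paige, Sun and Wang (2007), with a fixed cluster size, Gaussian errors with a known non-diagonal covariance, and covariates with a continuous positive joint density. The function has smoothness $2p$ at the point and is $\alpha$-Hölder elsewhere. Bias and variance are conditional on the design and maximized over this class. For a bias bound of the usual order $n^{-2p/(4p+1)}$, we find the exact asymptotic value of the smallest variance of any estimator. The full generalized least squares gain is available if $\alpha>2p/(4p+1)$, and none of it if $\alpha<2p/(4p+1)$. At the critical exponent the gain is partial and is given by a recursion on a Poisson tree. Above the threshold a modified variance reduced spline achieves the full gain, whereas the original estimator loses its rate for every $\alpha<1/2$.

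**Keywords:** Variance reduction; smoothing splines; clustered/longitudinal data; lower bounds; local weak convergence.

## 1 Introduction

We find how far the smoothness assumption in Theorem 2 of Paige, Sun and Wang (2007) can be weakened. Their estimator of $\theta(x)$ combines two devices. The first is the interpolation of Cheng, Peng and Wu (2007), which involves $\theta$ only near $x$. The second is generalized least squares (GLS), which corrects an observation near $x$ by the residuals of its cluster mates. These may lie anywhere, and the theorem assumes $2p$ derivatives on the whole interval.

We keep smoothness $2p$ at $x$, assume only a Hölder condition of order $\alpha$ elsewhere, and allow a conditional bias of at most $\lambda$. Under the assumptions of section 2, we show that:

(i) the smallest variance has an exact limit, which decreases continuously from the independence value to the GLS value as $\lim n\lambda^{1/\alpha}$ goes from $0$ to $\infty$;

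(ii) the variance of the working independence spline can be brought down to the GLS value, with its bias unchanged to order $\lambda$, if and only if $n\lambda^{1/\alpha}\to\infty$;

(iii) the maximal bias of the GLS spline, with or without interpolation, is of larger order than its standard deviation when $\alpha<1/2$.

Earlier work describes the two extremes. Lin and Carroll (2000) found that conventional kernel estimators do best by ignoring the correlation. Chen, Fan and Jin (2008) studied linear minimax efficiency under a second order Taylor bound at $x$, and found no gain from the correlation when the covariates have a joint density. In contrast, Wang (2003) and Lin et al. (2004) obtained a strictly smaller variance for globally smooth functions. To our knowledge, neither the boundary between these conclusions nor the variance on that boundary was known. The closest analogue is in treatment effect estimation, where the distance to the nearest match limits the bias (Abadie and Imbens, 2006) and leads to a smoothness threshold conditional on the design (Armstrong and Kolesár, 2021). Our proofs use the modulus of continuity method of Donoho (1994) and Low (1995), and the local limit method described by Aldous and Steele (2004).

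In section 2, we describe the model and the estimators. In section 3, we derive the equivalent kernel facts that we need. In section 4, we find the smallest variance at a given bias. In section 5, we treat the spline estimators. Finally, in section 6, we evaluate the effect for the covariance structures used by Paige et al.

## 2 Variance Reduction for Clustered Data

Consider the model
$$Y_{ij}=\theta(X_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,$$
with $m\ge2$ fixed. The vectors $X_i$ are independent, with a continuous positive density $f$ on $[0,1]^m$ and marginals $f_j$. The vectors $\epsilon_i$ are independent $N(0,\Sigma)$ and independent of the design. The matrix $\Sigma=(\sigma_{jk})$ is known and has inverse $Q=(\sigma^{jk})$.

Fix $x\in(0,1)$ and an integer $p\ge1$. Put $h=\lambda^{1/2p}$ and $t_{ij}=(X_{ij}-x)/h$, and assume throughout that $h\to0$ and $nh^2\to\infty$. Means and variances of estimators are conditional on the design. "With high probability" means with design probability tending to one. The letters $c,C$ denote positive constants.

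For a positive definite matrix $M$, let $\hat\theta_M$ minimize
$$\frac1n\sum_i\{Y_i-\theta(X_i)\}^TM\{Y_i-\theta(X_i)\}+\lambda\int_0^1(\theta^{(p)})^2 .$$
Fix finitely many nodes $\tau_\nu$ and coefficients $a_\nu$ with $\sum a_\nu=1$, and form $\sum_\nu a_\nu\hat\theta_M(x+\tau_\nu h)$. We call this estimator $\tilde\theta^{gls}$ when $M=Q$, and $\tilde\theta^{ind}$ when $M=\mathrm{diag}(\sigma^{jj})$. The estimator of Paige et al. is $\tilde\theta^{gls}$ with
$$(a_0,a_1,a_2)=\big(r(r-1)/2,\ 1-r^2,\ r(r+1)/2\big),\qquad \tau_\nu=(\nu-1-r)\delta. \tag{1}$$
The information at $x$ without and with the correlation is, respectively,
$$\eta_0=\sum_j f_j(x)/\sigma_{jj},\qquad \eta_\infty=\sum_j\sigma^{jj}f_j(x).$$

Fix $0<\alpha\le1$ and $L>0$. Let $\Theta$ consist of the functions for which
$$|\theta(s)-\theta(s')|\le L|s-s'|^\alpha,\qquad |\theta(s)-\pi(s)|\le|s-x|^{2p}\qquad(s,s'\in[0,1]) \tag{2}$$
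for some polynomial $\pi$ of degree less than $2p$. Such a function changes by at most $\lambda$ over the distance $\ell=(\lambda/L)^{1/\alpha}$, and $\ell=o(h)$. We assume that
$$n\ell\to\rho\in[0,\infty].$$

Let $V_n$ be the infimum of $\sup_\Theta Var_\theta T$ over all estimators $T$, linear or not, with $\sup_\Theta|E_\theta T-\theta(x)|\le\lambda$. Write $\mathcal E_n(\theta)=\sum_i\theta(X_i)^TQ\,\theta(X_i)$. The Cramér–Rao inequality, integrated along the segment from $-\theta$ to $\theta$, gives
$$|E_\theta T-E_{-\theta}T|\le2\{\mathcal E_n(\theta)\sup\nolimits_\Theta Var\,T\}^{1/2},\qquad\theta\in\Theta. \tag{3}$$
As in Low (1995), it follows that
$$V_n=\sup_{\theta\in\Theta}\frac{\{\theta(x)-\lambda\}_+^2}{\mathcal E_n(\theta)}, \tag{4}$$
with $0/0=0$. Indeed, (3) gives "$\ge$". If the right side is $S<\infty$, then every $\theta\in\Theta$ admits a linear estimator $T$ of variance at most $S$ with $\theta(x)-E_\theta T\le\lambda$. These estimators form a compact convex set, so by the minimax theorem one $T$ serves for all $\theta$. Since $\Theta=-\Theta$, this gives "$\le$".

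## 3 Equivalent Kernel Functions

Let $K$ be the kernel with Fourier transform $(1+\xi^{2p}/\eta_\infty)^{-1}$, and put $G(t)=\sum_\nu a_\nu K(t-\tau_\nu)$. Results like the following go back to Silverman (1984), Nychka (1995) and Lin et al. (2004). We prove the form that we use.

**Lemma 1** *We have $\tilde\theta^{ind}=\sum w_{ij}Y_{ij}$ with $w_{ij}=\sigma^{jj}U_n(t_{ij})/(nh)$, and the following hold.*

*(a) With high probability $|U_n(t)|\le Ce^{-c|t|}$. Also $U_n\to G/\eta_\infty$ locally uniformly, in probability.*

*(b) If $\sum a_\nu\tau_\nu^l=0$ for $1\le l<2p$, the maximal bias of $\tilde\theta^{ind}$ over $\Theta$ is $O_p(\lambda)$.*

*(c) Put $\beta_{ik}=\sum_{j\ne k}\sigma^{jk}w_{ij}/\sigma^{jj}$. Then $\tilde\theta^{gls}=\sum(w_{ij}+\beta_{ij}+\zeta_{ij})Y_{ij}$ with $\sum\zeta_{ij}^2=O_p(1/n)$. Both $\tilde\theta^{gls}$ and $\sum(w_{ij}+\beta_{ij})Y_{ij}$ have variance*
$$\frac{1+o_p(1)}{nh\,\eta_\infty}\int G^2. \tag{5}$$

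**Remark** For rule (1), expression (5) is formula (23) of Paige et al. with the true covariance, up to the scaling of $\delta$. Rule (1) meets the condition in (b) for $p=1$. Its average over $\pm r$, which they use in their simulations, also meets it for $p=2$.

**Proof of Lemma 1.** Put
$$A_M(u,\phi)=\frac1n\sum_iu(X_i)^TM\phi(X_i)+\lambda\int u^{(p)}\phi^{(p)},\qquad\|\phi\|^2=\int\phi^2+\lambda\int(\phi^{(p)})^2 .$$
The estimator with matrix $M$ is $n^{-1}\sum Y_i^TMu_M(X_i)$, where $A_M(u_M,\phi)=\sum a_\nu\phi(x+\tau_\nu h)$ for all $\phi\in W_2^p[0,1]$. The scaled Sobolev inequalities bound $h^{2l}\int(\phi^{(l)})^2$ for $l\le p$, and $h^{2l+1}\sup(\phi^{(l)})^2$ for $l<p$, by $C\|\phi\|^2$.

Divide $[0,1]$ into $\lceil1/h\rceil$ equal intervals $I$, and divide each into $2p$ equal parts. With high probability every part contains at least $cnh$ design points. In every second part of $I$, interpolate $\phi$ at a design point where $|\phi|$ is least. The remainder is at most $Ch^{p-1/2}\{\int_I(\phi^{(p)})^2\}^{1/2}$. Hence
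$$\|\phi\|^2+h\sum_I\sup_I\phi^2\le CA_M(\phi,\phi). \tag{6}$$

(a) Write $A$ and $u$ for the diagonal case. Let $\chi(s)=\exp\{\pm\varepsilon(s-x)/h\}$ and $g=\chi u$. The data terms of $A(u,\chi^2u)$ and $A(g,g)$ coincide. The penalty term of the former is
$$\lambda\int(\partial-\varepsilon/h)^pg\cdot(\partial+\varepsilon/h)^pg=\lambda\int(g^{(p)})^2+O(\varepsilon)\|g\|^2 .$$
For small fixed $\varepsilon$, (6) therefore gives $c\|g\|^2\le A(u,\chi^2u)\le Ch^{-1/2}\|g\|$. Using both signs, we obtain
$$|u^{(l)}(s)|\le Ch^{-1-l}e^{-\varepsilon|s-x|/h},\qquad l<p. \tag{7}$$

Set $U_n(t)=hu(x+ht)$. The same argument with $\varepsilon=0$ bounds $U_n$ in $W_2^p$. The measures $(nh)^{-1}\sum\sigma^{jj}\delta_{t_{ij}}$ converge vaguely in probability to $\eta_\infty dt$. Along almost surely convergent subsequences, every limit of $U_n$ is thus a bounded solution of
$$\eta_\infty U+(-1)^pU^{(2p)}=\sum a_\nu\delta_{\tau_\nu}.$$
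The only such solution is $G/\eta_\infty$.

(b) The part $\theta-\pi$ contributes at most $\lambda\sum|w_{ij}|t_{ij}^{2p}=O_p(\lambda)$. The bias at $\pi$ is $-\lambda\int u^{(p)}\pi^{(p)}$. Integration by parts leaves only boundary terms. These are exponentially small by (7), since (2) bounds the derivatives of $\pi$.

(c) With high probability $|\beta_{ik}|\le\bar\beta_{ik}:=C(nh)^{-1}\sum_{j\ne k}e^{-c|t_{ij}|}$. This bound does not involve $X_{ik}$, and $f$ is bounded. Taking expectations over the design, for any partition into intervals of length at most $b$ we have
$$E\sum_{i,k}\bar\beta_{ik}\le C,\qquad E\sum_i\Big(\sum_k\bar\beta_{ik}\Big)^2\le\frac C{nh},\qquad E{\sum}'\bar\beta_{ik}\bar\beta_{i'k'}\le Cb. \tag{8}$$
Here $\sum'$ is over pairs with $i\ne i'$ and with $X_{ik},X_{i'k'}$ in the same interval.

The function $\Delta=u_Q-u$ satisfies $A_Q(\Delta,\phi)=-\sum\beta_{ik}\phi(X_{ik})$. Group this sum by the intervals $I$ and apply the Cauchy–Schwarz inequality, (6), and (8) with $b=h$. This gives $A_Q(\Delta,\Delta)=O_p\{1+(nh^2)^{-1}\}=O_p(1)$. Take $\zeta_i=Q\Delta(X_i)/n$.

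Finally, $\sum(w_{ij}+\beta_{ij})Y_{ij}$ has variance $n^{-2}\sum u(X_i)^TQu(X_i)$. The off-diagonal terms total $O_p(1/n)$ by (7), and the diagonal terms give (5) by (a). $\square$

## 4 The Smallest Variance at a Given Bias

By (4), we must find the least cost $\mathcal E_n(\theta)$ of raising $\theta(x)$. The cost of a cluster with an observation near $x$ falls if $\theta$ also moves at the other covariates of that cluster. The Hölder condition then forces $\theta$ to move at nearby covariates of other clusters, where the same choice arises again. This leads to a tree.

A node of type $(j,s)$ carries a vector $S$ drawn from $f$ conditionally on $S_j=s$. We call $j$ its *entry* and the other coordinates its *centres*. For each centre $k$ and each $l\le m$, take a Poisson process on $\mathbb R$ with intensity $\rho f_l(S_k)$, where $\rho<\infty$. Each point $y$ produces a child of type $(l,S_k)$, attached to $k$ at *offset* $y$. All these draws are conditionally independent.

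At every node define $e_0=0$ and
$$e_{q+1}(z)=\min_{v\in\mathbb R^m:\ v_j=z}\Big\{v^TQv+\sum_{k\ne j}\ \sum_{y\text{ attached to }k}e_q^{y}\big((|v_k|-|y|^\alpha)_+\big)\Big\}, \tag{9}$$
where $e_q^y$ is the function of the child at offset $y$. By induction, $e_q$ is even, convex and nondecreasing in $q$, and $z^2/\sigma_{jj}\le e_q(z)\le\sigma^{jj}z^2$ for $q\ge1$. Let $e=\lim e_q$ and
$$\eta(\rho)=\sum_jf_j(x)\,E\{e(1)\mid\text{root of type }(j,x)\},\qquad\eta(\infty)=\eta_\infty .$$
Note that $\eta(0)=\eta_0$. Finally, for polynomials $P$ of degree less than $2p$, put
$$u_P(t)=(|P(t)|-t^{2p})_+,\qquad H_\rho(u)=\int u^2\,\eta(\rho|u|^{1/\alpha})\,dt .$$

**Theorem 1** *Under the assumptions of section 2,*
$$nhV_n\to\mathcal V(\rho):=\max_P\frac{\{P(0)-1\}_+^2}{H_\rho(u_P)}\quad\text{in probability}.$$
*The function $\mathcal V$ is continuous on $[0,\infty]$, and it is strictly decreasing if $\Sigma$ is not diagonal. Its end values are $\mathcal V(0)=\kappa_p/\eta_0$ and $\mathcal V(\infty)=\kappa_p/\eta_\infty$, where $\kappa_p=\max_P\{P(0)-1\}_+^2/\int u_P^2$.*

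**Remark** The functions $u_P$ are the extremal functions of Sacks and Ylvisaker (1978). The value $\mathcal V(0)$ is the answer for independent errors with variances $\sigma_{jj}$. The value $\mathcal V(\infty)$ is the answer for independent errors with the smaller variances $1/\sigma^{jj}$.

**Remark** The least favourable function depends on the design. We make no claim about the bias averaged over designs.

For the usual choice $\lambda=\lambda_0n^{-2p/(4p+1)}$, we have $\rho=\infty$ if $\alpha>2p/(4p+1)$ and $\rho=0$ if $\alpha<2p/(4p+1)$. At the critical exponent $\rho=(\lambda_0/L)^{1/\alpha}$, so every intermediate variance occurs for some $L$.

The proof needs two lemmas and one observation about the tree. Unwinding (9) shows that $e_q(z)$ is the least total of $v^TQv$ over assignments of vectors to generations $0,\dots,q-1$, subject to two constraints. The root has entry value $z$, and each child has entry value within $|y|^\alpha$ of the value $v_k$ of its parent centre. There is a minimizer in which each child has entry value
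$$\mathrm{sgn}(v_k)(|v_k|-|y|^\alpha)_+ . \tag{10}$$
Let $C_0^2=\max_k\sigma_{kk}\cdot\max_j\sigma^{jj}$. Since $v_k^2\le\sigma_{kk}v^TQv$, all values in a minimizer are bounded by $C_0|z|$. Children with $|y|^\alpha>C_0|z|$ may therefore be deleted.

Some generation of this minimizer costs at most $e_q(z)/q$. Set its centres, and all later generations, to zero. This multiplies the cost of that generation by at most $C_0^2$. We call the result the *closed assignment*. It obeys (10) on the whole tree and costs at most $(1+C_0^2/q)e_q(z)$. In particular,
$$e_q\le e\le(1+C_0^2/q)\,e_q. \tag{11}$$
Rescaling values by $|z|$ and offsets by $|z|^{1/\alpha}$ also gives
$$\sum_jf_j(x)E\{e(z)\mid\text{root of type }(j,x)\}=z^2\eta(\rho|z|^{1/\alpha}). \tag{12}$$

**Lemma 2** *The function $\eta$ is continuous and nondecreasing on $[0,\infty]$. It is strictly increasing if $\Sigma$ is not diagonal.*

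**Proof of Lemma 2.** Expression (12) is finite and convex in $z$, which gives continuity on $(0,\infty)$. As $\rho\to0$, with probability tending to one the root has no child with $|y|^\alpha\le C_0$, and then $e(1)=1/\sigma_{jj}$.

As $\rho\to\infty$, the number of children with $|y|^\alpha\le\varepsilon$ at each centre tends to infinity. If $|v_k|>2\varepsilon$, each of them costs at least $c\varepsilon^2$. So with probability tending to one, the minimizer for $e_2(1)$ has $|v_k|\le2\varepsilon$ at every centre of the root, and $e(1)\ge\sigma^{jj}-C\varepsilon$. This proves continuity at both ends.

For $\rho<\rho'$, thinning the $\rho'$-tree gives the $\rho$-tree and cannot increase $e$. Suppose $\sigma_{kj}\ne0$ with $k\ne j$. The unique minimizer of $v^TQv$ subject to $v_j=1$ has $v_k=\sigma_{kj}/\sigma_{jj}$. With positive probability, the thinned root has no child with $|y|^\alpha\le C_0$, while the original root has one at $k$ with $|y|^\alpha<|\sigma_{kj}|/\sigma_{jj}$. On this event $e(1)$ equals $1/\sigma_{jj}$ in the thinned tree and is strictly larger in the original. $\square$

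**Lemma 3** *Let $\varepsilon>0$.*

*(a) Let $u$ be Lipschitz with compact support, and suppose $|u(t)-P(t)|\le t^{2p}$ for a polynomial $P$ of degree less than $2p$. With high probability there is $\theta\in\Theta$ that equals $\lambda u\{(s-x)/h\}$ for $|s-x|\le\sqrt h/2$, is bounded by $C\lambda$, and satisfies*
$$\mathcal E_n(\theta)\le nh\lambda^2\{H_\rho(u)+\varepsilon\}.$$

*(b) Let $\mathcal K$ be a compact set of such polynomials. With high probability, every $\theta$ satisfying (2) with $\pi(s)=\lambda P\{(s-x)/h\}$ and $P\in\mathcal K$ has*
$$\mathcal E_n(\theta)\ge nh\lambda^2\{H_\rho(u_P)-\varepsilon\}.$$

**Proof of Lemma 3.** First let $\rho<\infty$. This part of the proof allows $L$ to depend on $n$. Choose $T$ and $z_0$ so that $u$, or all $u_P$ with $P\in\mathcal K$, are supported in $[-T,T]$ and bounded by $z_0$. Fix $q$, and put
$$R=(C_0z_0)^{1/\alpha},\qquad D=(2+2^{1/\alpha})R\ell .$$

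*Sample trees.* Call an observation $\omega=(i,j)$ a root if $|t_\omega|\le T$. Its tree starts with cluster $i$, entered at $j$. The children of a centre $(i,k)$ are the clusters $i'\ne i$, entered at $l$, for which the offset $y=(X_{i'l}-X_{ik})/\ell$ lies in $[-R,R]$. Continue through generation $q-1$. Call $\omega$ *good* if the following conditions hold.

(G1) The centres of its tree, listed with multiplicity, are more than $D$ apart.

(G2) No cluster within $2q$ steps of cluster $i$ contains an observation other than $\omega$ in $[x-\sqrt h,x+\sqrt h]$. Here a step joins two clusters containing observations, both different from $\omega$, at distance at most $D$.

Under (G1) the clusters in the tree are distinct. A repetition with the same entry would repeat a centre. A repetition with different entries would put a centre of one occurrence within $R\ell$ of the parent centre of the other.

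Trees of different good roots share no cluster, and their centres are more than $D$ apart. Otherwise the two trees would supply a path of fewer than $2q$ steps between the roots. By (G2) for the second root, this path makes no use of the first root observation. It would therefore contradict (G2) for the first.

*The local limit.* Condition on the location of a root. If (G2) fails, there is a path of $s\le2q$ steps through distinct clusters that ends at an offending observation. There are $O(n^s)$ choices of clusters and coordinates. The $s$ closeness conditions form a forest on covariates other than $X_\omega$, and one of these covariates must lie within $\sqrt h$ of $x$. Each choice thus has probability $O(D^s\sqrt h)$. Since $nD$ is bounded, (G2) fails with probability $O(\sqrt h)$.

Now reveal the tree one centre at a time. Given finitely many earlier steps, the unrevealed clusters are independent with density $f$, conditioned to avoid finitely many intervals of length $2R\ell$. Suppose the current centre $s$ is more than $D$ from the other centres, the root and the ends of $[0,1]$. Then its children come from unrevealed clusters. The probability that one of these has two coordinates within $R\ell$ of $s$ is $O(n\ell^2)\to0$.

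By uniform continuity of $f$, the intensity of the children with entry $l$, offset $y$ and remaining coordinates $S_{-l}$ differs by $o(1)$ in $L^1$ from
$$\rho f(S)\big|_{S_l=s}\,dy\,dS_{-l}.$$
The Poisson approximation to the binomial therefore couples this step with the corresponding step of the Poisson tree, with error probability $o(1)$.

The truncated Poisson tree is almost surely finite, and its centres are distinct and differ from $0$, $x$ and $1$. So the coupling can be completed, and (G1) holds, with probability tending to one. The same exploration, started at roots in two different clusters, gives two independent trees.

Let $g$ be bounded and measurable. The one-root and two-root limits give the first two moments of the sum below; pairs of roots in one cluster contribute $O(1/nh)$ to the second moment. Hence there are $o_p(nh)$ bad roots, and in probability
$$\frac1{nh}\sum_{\omega\text{ good}}g(t_\omega,\mathrm{tree}_\omega)\to\sum_jf_j(x)\int_{-T}^TE\{g(t,\mathrm{tree})\mid\text{root of type }(j,x)\}\,dt. \tag{13}$$

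*Part (a).* Give each good tree its closed assignment with $z=u(t_\omega)$. Let $\theta$ be the sum of $\theta_0(s)=\lambda u\{(s-x)/h\}$ and, for each centre $(i,k)$ with assigned value $v_k$, the spike
$$\lambda\,\mathrm{sgn}(v_k)\big(|v_k|-|(s-X_{ik})/\ell|^\alpha\big)_+ .$$
Each spike has Hölder constant at most $\lambda\ell^{-\alpha}=L$. The constant of $\theta_0$ is $O(\lambda h^{-\alpha})=o(L)$. All pieces are bounded by $\lambda R^\alpha$, and their supports are at least $2^{1/\alpha}R\ell$ apart. Since $L(2^{1/\alpha}R\ell)^\alpha=2\lambda R^\alpha$, the sum satisfies the first condition in (2).

The spikes lie where $|s-x|>\sqrt h/2$. There $t=(s-x)/h$ satisfies $t^{2p}\ge|P(t)|+R^\alpha$ for large $n$. So the second condition in (2) also holds.

On each good tree, $\theta/\lambda$ reproduces the closed assignment, by (10). In all other clusters, $\theta$ vanishes except at bad roots. Thus
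$$\mathcal E_n(\theta)/\lambda^2\le(1+C_0^2/q)\sum_{\omega\text{ good}}e_q^\omega\{u(t_\omega)\}+o_p(nh).$$
Apply (11)–(13) and take $q$ large.

*Part (b).* On a good tree, the values of $\theta/\lambda$ satisfy the constraint on every child. The root value is at least $u_P(t_\omega)$ in modulus. The good trees are disjoint, so
$$\mathcal E_n(\theta)/\lambda^2\ge\sum_{\omega\text{ good}}e_q^\omega\{u_P(t_\omega)\}.$$
The functions $e_q^\omega$ are convex and lie between $0$ and $Cz^2$, so they have a common Lipschitz constant on $[0,z_0]$. Convergence in (13) is therefore uniform over $P\in\mathcal K$. Apply (11) and (12) and take $q$ large.

*The case $\rho=\infty$.* For (a), take $\theta=\theta_0$ and use the law of large numbers. The off-diagonal terms of $\mathcal E_n(\theta_0)$ are $O_p(nh^2\lambda^2)$.

For (b), enlarge $L$ until $n\ell$ equals a finite number $\rho'$. This enlarges the class, and the finite case applies. By Lemma 2 and Dini's theorem, $H_{\rho'}(u_P)\to H_\infty(u_P)$ uniformly on $\mathcal K$ as $\rho'\to\infty$. $\square$

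**Proof of Theorem 1.** For $P(0)>1$, apply Lemma 3(a) to $u=\mathrm{sgn}(P)u_P$ and insert the result in (4). This gives $nhV_n\ge\mathcal V(\rho)-o_p(1)$, once the maximum is known to be finite.

For the upper bound, write the polynomial of $\theta\in\Theta$ as $\lambda P\{(s-x)/h\}$. Then $\theta(x)=\lambda P(0)$ and
$$\theta(x+ht)^2/\lambda^2\ge u_P(t)^2\ge P(t)^2/2-t^{4p}.$$
Fix $B>0$ and apply the law of large numbers to the finitely many moments of the $t_{ij}$ in $[-B,B]$. With high probability, for all $\theta\in\Theta$,
$$\frac{\mathcal E_n(\theta)}{nh\lambda^2}\ge c\int_{-B}^BP^2-CB^{4p+1},$$
where $c$ and $C$ do not depend on $B$. The same bound holds for $H_\rho(u_P)$, for every $\rho$.

Also $P(0)^2\le(C/B)\int_{-B}^BP^2$. Thus, outside a compact set $\mathcal K$ of polynomials, both $nh$ times the ratio in (4) and the ratio defining $\mathcal V(\rho)$ are at most $C'/B$. Choose $B$ so that $C'/B<\kappa_p/\eta_\infty$.

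On $\mathcal K\cap\{P(0)\ge1\}$, the quantity $H_\rho(u_P)$ is positive and jointly continuous in $(P,\rho)$. Hence the maximum is attained, and Lemma 3(b) gives $nhV_n\le\mathcal V(\rho)+o_p(1)$. Continuity and strict monotonicity of $\mathcal V$ now follow from Lemma 2. $\square$

## 5 Variance Reduced Spline Estimators under Pointwise Smoothness

Paige et al. seek a smaller variance with no change in the leading bias. We now ask when correlation can provide this on $\Theta$.

Divide $[0,1]$ into equal bins of length $b$. Let $\bar Y_{ik}$ be the mean of all responses whose covariates fall in the same bin as $X_{ik}$. Define $\tilde\theta^*$ by applying $\tilde\theta^{ind}$ to the responses
$$Y_{ij}^*=Y_{ij}+\sum_{k\ne j}\frac{\sigma^{jk}}{\sigma^{jj}}(Y_{ik}-\bar Y_{ik}).$$
The residual adjustment is the idea of Wang (2003). Here the pilot estimate may average a slowly growing number of observations, as in matching.

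**Theorem 2** *Assume the conditions of section 2, and let $\Sigma$ be non-diagonal.*

*(i) If $nb\to\infty$, then $\tilde\theta^*$ has the GLS variance (5), and*
$$\sup_\Theta|E_\theta\tilde\theta^*-E_\theta\tilde\theta^{ind}|=O_p(b^\alpha).$$
*If $\rho=\infty$, one may choose $b=o(\ell)$, and this difference is then $o_p(\lambda)$.*

*(ii) Let $T$ be any estimator with $\sup_\Theta|E_\theta T-E_\theta\tilde\theta^{ind}|=o_p(\lambda)$. Then*
$$nh\sup_\Theta Var_\theta T\ge\frac1{\eta_*}\int G^2-o_p(1),\qquad\eta_*=\begin{cases}\eta_\infty,&\rho=\infty,\\ \eta_0,&\rho<\infty.\end{cases}$$

*(iii) For every $\varepsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\varepsilon$,*
$$\sup_\Theta|E_\theta\tilde\theta^{gls}-\theta(x)|\ge c\,(nh)^{-\alpha}.$$

**Remark** Let $\lambda\asymp n^{-2p/(4p+1)}$. Then $b\asymp(\log n)/n$ works in (i) for all $\alpha>2p/(4p+1)$ and all $L$, so neither needs to be known. The bound in (iii) has order $\lambda^{2\alpha}$, while the standard deviation has order $\lambda$.

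Since $\eta_0<\eta_\infty$ by Lemma 2, parts (i) and (ii) show that variance (5) can be reached with unchanged bias exactly when $\rho=\infty$. Interpolation enters only through $\int G^2$, so its effect is the same on both sides of the threshold.

**Proof of Theorem 2.** (i) Let $\Pi$ be the orthogonal projection that replaces responses by their bin means. Then
$$\tilde\theta^*=w^TY+\beta^T(Y-\Pi Y).$$
Each coordinate of $E_\theta(Y-\Pi Y)$ is at most $Lb^\alpha$ in modulus, and $\sum|\beta_{ik}|=O_p(1)$ by (8). This proves the statement about the bias.

For the variance, by Lemma 1(c) it suffices to show $|\Pi\beta|^2=o_p(1/nh)$. If $N_I$ is the number of observations in bin $I$, then with high probability
$$|\Pi\beta|^2\le\sum_{I:\,N_I>0}N_I^{-1}\Big(\sum_{X_{ik}\in I}\bar\beta_{ik}\Big)^2 .$$
Expand the square and condition on the one or two clusters in each term. Then $N_I$ dominates $1+\mathrm{Bin}(n-2,cb)$, so $N_I^{-1}$ has conditional mean at most $C/(nb)$. By (8), the right side has expectation at most
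$$\frac C{nb}\Big(\frac1{nh}+b\Big)=o\Big(\frac1{nh}\Big).$$

(ii) Let $g\ne0$ be smooth with compact support. For small fixed $\mu>0$, the function $u=\mu g$ satisfies the hypothesis of Lemma 3(a), with $P$ its Taylor polynomial. For the resulting $\theta$, Lemma 1(a) gives
$$E_\theta\tilde\theta^{ind}=\lambda\Big\{\mu\int Gg+o_p(1)\Big\},$$
because the weights are exponentially small beyond distance $\sqrt h/2$ from $x$. By (3),
$$nh\sup_\Theta Var\,T\ge\frac{(\int Gg)^2}{\int g^2\,\eta(\rho|\mu g|^{1/\alpha})}-o_p(1).$$
As $\mu\to0$, the denominator tends to $\eta_*\int g^2$ by Lemma 2. Now let $g\to G$ in $L^2$.

(iii) Choose $j\ne k$ with $\sigma^{jk}\ne0$. Since $G$ is continuous and $\int G=1$, it is positive on some compact interval $J_1$. Let $J_2\subset[0,1]$ be a closed interval not containing $x$, and put
$$\mathcal S=\{i:t_{ij}\in J_1,\ X_{ik}\in J_2\}.$$
Then $|\mathcal S|/(nh)$ has a positive limit in probability. For small fixed $\mu>0$, set $d=\mu/(nh)$ and
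$$\psi(s)=\max_{i\in\mathcal S}\big(1-|(s-X_{ik})/d|^\alpha\big)_+ .$$
For large $n$, the function $\theta=Ld^\alpha\psi$ belongs to $\Theta$, with $\pi=0$ and $\theta(x)=0$. The bias of $\tilde\theta^{gls}$ at $\theta$ is
$$Ld^\alpha\sum_{i,l}(w_{il}+\beta_{il}+\zeta_{il})\psi(X_{il}). \tag{14}$$

The $w$ terms are exponentially small. The $\beta$ terms with $i\in\mathcal S$ and $l=k$ have sum
$$\frac{\sigma^{jk}}{nh}\sum_{i\in\mathcal S}U_n(t_{ij})+O_p(h).$$
With high probability its modulus exceeds a constant $c_1>0$ that does not depend on $\mu$.

Given $X_i$, the probability that $X_{il}$ lies within $d$ of $X_{i'k}$ for some other cluster $i'\in\mathcal S$ is at most $Cnhd=C\mu$. Coincidences within one cluster add $O(d)$ to the expected sum of the $\bar\beta_{il}\psi(X_{il})$. By (8), the remaining $\beta$ terms are therefore dominated by a variable with mean at most $C\mu+o(1)$.

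Likewise $E\sum\psi(X_{il})^2\le Cn(\mu+h)$. By Lemma 1(c) and the Cauchy–Schwarz inequality, the $\zeta$ terms are $O_p\{(\mu+h)^{1/2}\}$, uniformly in $\mu$.

For sufficiently small $\mu$ and large $n$, Markov's inequality now shows that the sum in (14) exceeds $c_1/2$ in modulus with probability at least $1-\varepsilon$. $\square$

## 6 Numerical Values

The critical exponent $2p/(4p+1)$ is $2/5$ for linear splines and $4/9$ for cubic splines. As $\alpha$ falls through it, the smallest variance is multiplied by $\eta_\infty/\eta_0$.

The simulations of Paige et al. use $m=3$, uniform covariates and unit variances, so this factor is $\mathrm{tr}(\Sigma^{-1})/3$. Table 1 gives its exact value for their three covariance structures.

| Structure | Correlations $(\sigma_{12},\sigma_{23},\sigma_{13})$ | $\eta_\infty/\eta_0$ |
|---|---|---|
| Exchangeable | (0.6, 0.6, 0.6) | $20/11\approx1.82$ |
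| Autoregressive | (0.6, 0.6, 0.36) | $7/4=1.75$ |
| Unstructured | (0.8, 0.8, 0.5) | $49/11\approx4.45$ |

Table 1: Ratio of the smallest asymptotic variances below and above the threshold.
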